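# Threshold policies and their limits in multi-activity integrated product development

Claude

*Autonomous unpublished manuscript*

This article studies when the activities of an Integrated Product Development (IPD) process should consider partial information. Yassine, Maddah and Nehme (2013) proved that a threshold policy is optimal for two activities and left the three-activity case open. First, their theorem is extended to any number of activities on any dependency network, including networks with cycles. The extension assumes that each activity sees the rework already done in the current period before it decides, that more recent rework never lowers information quality, and that rework times satisfy a monotonicity condition weaker than theirs. Then, their own three-activity model, in which decisions are simultaneous, is shown to have no general threshold theorem: the midstream activity's optimal decision can be an arbitrary function of its last rework time. Thresholds conditional on the other decisions do exist, under conditions that cover all of their three-activity experiments. Finally, for chains satisfying two bounded-ratio conditions on information quality and rework time, coordinating only $L$ consecutive activities is shown to be within a factor $1+O(1/L)$ of optimal, uniformly in the chain length and the horizon. This order is best possible for local policies.

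**Keywords:** Integrated product development, information exchange, threshold policy, dynamic programming, approximation scheme

## 1. Introduction

In Integrated Product Development (IPD), an activity starts before the information it needs is final. It must then decide repeatedly whether to examine the preliminary information on offer. An examination takes time and may yield nothing usable, while postponing it lets rework accumulate. When several activities are involved, each decision also affects the information available to the others.

Yassine, Maddah and Nehme (2013), hereafter YMN, modeled this trade-off by Dynamic Programming (DP). Their main result, Theorem 3, concerns one upstream and one downstream activity. It says that the downstream activity should consider the information exactly when its last rework is old enough. For three activities they obtained no threshold policy and solved the recursion numerically. They named longer chains and feedback as further problems, and anticipated that long chains would call for heuristics.

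This article shows that the reach of the threshold theorem depends on the timing of decisions within a period. In the three-activity model of YMN, midstream rework improves downstream information immediately, but the downstream activity must commit itself without knowing whether that rework takes place. We call such decisions *simultaneous*. If each activity sees the earlier outcomes of the period before deciding, we call them *staggered*. The two notions coincide for two activities.

Section 3 formulates the model. Section 4 proves the threshold theorem for staggered decisions on any network, under two monotonicity assumptions. Section 5 shows that the theorem fails for three activities with simultaneous decisions, and gives conditions under which weaker forms hold. Section 6 treats long processes: under two bounded-ratio conditions, a chain has a near-optimal local policy that can be computed, for fixed accuracy, in time linear in its length. Section 7 works through a small example, and Section 8 concludes.

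## 2. Literature review

Ha and Porteus (1995), Krishnan et al. (1997), Loch and Terwiesch (1998), and Lin et al. (2010) optimized the overlap or the communication between two development stages. Yassine et al. (2008) derived threshold rules for incorporating newly available information. Our concern is the interaction among many activities that each face such a decision.

The closest work is YMN, from which we take the model. Our Lemma A1 is a discrete, multidimensional version of their bound on the slope of the value function. Yassine et al. (2012) formulated the DP for sequential processes of any length and studied it by simulation; see also Jabbour (2012). We know of no earlier threshold theorem or approximation guarantee for this model beyond two activities.

Deriving monotone decisions from monotone differences is a standard method (Topkis, 1978). It is also known that coupling two simple control problems can produce an irregular optimal policy, as in joint replenishment (Ignall, 1969). In our setting the coupling acts through information quality.

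Section 6 is related to work on networked Markov decision processes. Qu and Li (2019) used decay of influence to approximate the best local policy on a directed tree. Zhang et al. (2022) compared local and centralized policies under discounting and entropy regularization. Chakraborty et al. (2026) refined the decay conditions, and Wang et al. (2026) bounded the loss from splitting a discounted problem into subteams. These analyses give additive errors and rely on discounting or on mixing over time. Our model has neither feature, and our guarantee is multiplicative. Its proof combines an influence condition in the style of Dobrushin (1970) with the shifting technique of Hochbaum and Maass (1985) and Baker (1994).

## 3. The integrated multi-activity process model

The process consists of an independent upstream activity and $K$ dependent activities, numbered $1,\dots,K$. There are $n$ periods. The state is $\mathbf r=(r_1,\dots,r_K)$, where $r_k$ is the last period in which activity $k$ performed rework. Initially $\mathbf r=\mathbf 0$. We write $\mathbf r^{k\to t}$ for $\mathbf r$ with $r_k$ replaced by $t$.

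In each period $i<n$, the activities take turns in numerical order. At its turn, activity $k$ either ignores the information, at no cost, or considers it, which takes time $f_i^k\ge0$. If it considers, then with probability $q_i^k(\mathbf r)$ the information is good enough and rework is performed. The rework takes time $c_i^k(r_k)\ge0$ and changes the state to $\mathbf r^{k\to i}$. Otherwise the state is unchanged. The probability is evaluated at the current state, which includes the earlier reworks of the same period.

In period $n$, every activity must consider and rework, spending $f_n^k+c_n^k(r_k)$. The *cost* of a policy is the expected sum of all these times. We make two assumptions.

**(A1)** For $i<n$, the delay penalty $c_{i+1}^k(r)-c_i^k(r)$ is non-increasing in $r\in\{0,\dots,i-1\}$.

**(A2)** The probability $q_i^k(\mathbf r)$ does not depend on $r_k$ and is non-decreasing in every other coordinate.

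YMN use what we call *standard costs*:
$$c_i^k(r)=\alpha_i^k\gamma^k(i-r)+\beta^k,\qquad f_i^k=f^k .$$
Here $\beta^k\ge0$, the rate $\alpha_i^k\ge0$ is non-decreasing in $i$, and $\gamma^k$ is non-decreasing and convex with $\gamma^k(0)=0$. These costs satisfy (A1), because both terms on the right of
$$c_{i+1}(r)-c_i(r)=(\alpha_{i+1}-\alpha_i)\gamma(i+1-r)+\alpha_i[\gamma(i+1-r)-\gamma(i-r)]$$
are non-increasing in $r$. We call standard costs *linear* if $\gamma^k(x)=x$ and $\beta^k=0$ for all $k$.

The process is a *chain* if $q_i^1$ is independent of the state and, for $k\ge2$, $q_i^k$ depends only on $r_{k-1}$. It has *feedback* if some $q_i^k$ depends on an $r_l$ with $l>k$.

Let $W$ be the cost-to-go just after the turn of activity $k$ in period $i$, and define
$$X=W(\mathbf r),\qquad Y=c_i^k(r_k)+W(\mathbf r^{k\to i}),\qquad G=q_i^k(\mathbf r)(X-Y)-f_i^k. \tag{1}$$
Thus $G$ is the expected gain from considering. Let $R_i$ be the optimal cost from the start of period $i$, so that $R_n(\mathbf r)=\sum_k[f_n^k+c_n^k(r_k)]$.

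With **staggered decisions**, each activity decides at its own turn. Using (1) with $W=W_{i,k+1}$,
$$W_{i,K+1}=R_{i+1},\qquad W_{i,k}=X-\max\{G,0\},\qquad R_i=W_{i,1}. \tag{2}$$

With **simultaneous decisions**, a vector $a\in\{0,1\}^K$ is fixed at the start of the period, where $a_k=1$ means that $k$ considers. Using (1) with $W=W^a_{i,k+1}$,
$$W^a_{i,K+1}=R_{i+1},\qquad W^a_{i,k}=X-a_kG,\qquad R_i=\min_a W^a_{i,1}. \tag{3}$$

With standard costs and $q=1-p$, the case $K=1$ is the two-activity model of YMN. A chain with $K=2$ under (3) is their three-activity model, with activity 1 as the midstream activity (B) and activity 2 as the downstream activity (C).

## 4. The multi-activity process with staggered decisions

The following theorem is our main structural result.

**Theorem 1.** *Assume (A1), (A2), and staggered decisions. Fix a period $i<n$, an activity $k$, and the other coordinates $\mathbf r_{-k}$ of the state at its turn.*

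*(i) There is a threshold $\theta_i^k(\mathbf r_{-k})\in\{-1,0,\dots,i-1\}$ such that it is optimal to consider the information when $r_k\le\theta_i^k(\mathbf r_{-k})$ and to ignore it otherwise.*

*(ii) The gain from considering satisfies*
$$G\ \ge\ q_i^k(\mathbf r)\,[c_{i+1}^k(r_k)-c_{i+1}^k(i)-c_i^k(r_k)]-f_i^k. \tag{4}$$
*In particular, if activity $k$ has standard costs with $f^k=\beta^k=0$, then considering is always optimal for it, whatever the setup times of the other activities.*

**Proof.** See Appendix A.

For $K=1$, parts (i) and (ii) give Theorems 3 and 1 of YMN, respectively. The value $\theta=-1$ is their "never consider" case. Theorem 1 allows any number of predecessors, feedback, time-varying setup times, and information quality that rises or falls over time. Its proof does not use concavity of the value function, which fails at period $n$ when $\gamma$ is strictly convex.

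Assumption (A1) cannot simply be dropped. For $K=1$ and $i=n-1$, inequality (4) is an equality. Suppose that $q_i>0$, that (A1) fails for a pair $r<r'$, and that the bracket in (4) is positive at $r'$. Then a suitable $f_i\ge0$ makes it strictly optimal to consider at $r'$ and to ignore at $r$.

## 5. The multi-activity process with simultaneous decisions

Say that activity $k$ has *impulse influence* if no probability $q_i^l$ changes when $r_k$ varies within $\{0,\dots,i-1\}$. Its rework then helps others only in the period in which it is done. This always holds for the last activity of a chain.

**Theorem 2.** *Assume (A1), (A2), and simultaneous decisions.*

*(i) Suppose that either (a) activity $k$ has impulse influence, or (b) there is no feedback and costs are standard with every $\beta^l=0$. Fix a period $i<n$, the coordinates $\mathbf r_{-k}$, and the other activities' decisions in that period. Then there is a threshold $\theta$ such that considering is strictly better than ignoring for activity $k$ if and only if $r_k\le\theta$.*

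*(ii) In a chain with $K=2$, fix $b<i<n$ and suppose that $q_i^2(i)=1$ and $q_i^2(b)\ge q_i^1$. Then there is a threshold $\theta_i(b)$ such that, for a suitable choice of optimal joint decisions, activity 2 considers in state $(b,r_2)$ if and only if $r_2\le\theta_i(b)$.*

**Proof.** See Appendix A.

All three-activity experiments of YMN satisfy (i)(a) and the hypotheses of (ii). In those experiments, therefore, (C) follows a threshold policy, and (B) has one threshold for each decision of (C). The next theorem shows that the two thresholds of (B) cannot in general be replaced by one.

**Theorem 3.** *For every $n\ge3$ and every set $S\subseteq\{0,\dots,n-2\}$, there is a chain with $K=2$, linear costs, and probabilities that satisfy (A2) and are non-decreasing in time, with the following property. Under simultaneous decisions, every optimal policy reaches each state $(b,0)$, $0\le b\le n-2$, in period $n-1$ with positive probability. In that state, activity 1 considers the information if and only if $b\in S$.*

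**Proof.** See Appendix A.

Unless $S$ is an initial segment, every policy in which (B) follows a threshold in its last rework time is strictly suboptimal. Taking $S$ to be the even numbers shows that no bounded number of thresholds suffices either. The difficulty that YMN met is thus inherent in simultaneous decisions. By Theorem 1, the same instances have optimal threshold policies when decisions are staggered.

## 6. Local policies for long processes

The thresholds of Theorem 1 may depend on the whole state, which takes up to $n^K$ values. We now bound the loss from using only nearby coordinates.

Let $\rho_{kl}$ be the least number in $[0,1]$ such that
$$q_i^k(\mathbf r^{l\to0})\ge(1-\rho_{kl})\,q_i^k(\mathbf r)\qquad\text{for all } i \text{ and } \mathbf r,$$
and put $\rho=\max_k\sum_l\rho_{kl}$. We add two assumptions.

**(A3)** $\rho<1$.

**(A4)** For some $\lambda\ge1$, we have $c_t^k(r)\le\lambda[c_u^k(r)+c_t^k(u)]$ for all $k$ and all $0\le r<u<t\le n$.

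In a chain, (A3) says that the stalest predecessor leaves at least a fraction $1-\rho$ of the best chance of usable information. Assumption (A4) says that merging two consecutive reworks multiplies their total time by at most $\lambda$.

For example, take standard costs with $\alpha_t\le\lambda_1\alpha_u$ whenever $t\le2u$, and $\gamma(y)\le\lambda_2\gamma(x)$ whenever $y\le2x$, where $\lambda_1,\lambda_2\ge1$. Power functions are of this kind. If $t-u\ge u-r$, then $c_t(r)\le\lambda_2c_t(u)$. Otherwise $t<2u$ and $c_t(r)\le\lambda_1\lambda_2c_u(r)$. So (A4) holds with $\lambda=\lambda_1\lambda_2$.

For an interval $J$ of activities, the *block problem* is the model restricted to $J$, with all outside coordinates frozen at 0. A *block policy* partitions the activities into intervals and lets each interval follow an optimal policy of its block problem. Ties are resolved in favor of ignoring under (2), and in favor of a vector with the fewest ones under (3). Define
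$$\kappa=\frac{\lambda-1}{1-\rho}\sum_{h=0}^{\infty}\lambda^h(2^h+1)\rho^{2^h}. \tag{5}$$
This constant is finite and depends only on $\rho$ and $\lambda$. Let $Z=R_1(\mathbf 0)$ be the optimal cost under the decision timing in use.

**Theorem 4.** *Assume (A1)–(A4), and let $1\le L\le K$. The algorithm of Appendix B returns a block policy with blocks of at most $L$ activities and the following guarantees.*

*(i) In a chain, with staggered or simultaneous decisions, its cost is at most $(1+\kappa/L)Z$.*

*(ii) Suppose that decisions are staggered and that, for some integer $w\ge1$, each $q_i^k$ depends only on coordinates $l$ with $|l-k|\le w$. Feedback is allowed. Then its cost is at most $(1+2w\kappa/L)Z$.*

*With staggered decisions, the algorithm uses $O(KLn^{L+1})$ arithmetic operations and evaluations of the data, and it returns a threshold policy. With simultaneous decisions, the operation count is multiplied by $2^L$.*

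**Proof.** See Appendix A.

For fixed $\rho$, $\lambda$, and $w$, this is a polynomial-time approximation scheme whose running time is linear in $K$. The direct DP is exponential in $K$.

Say that a policy has *range $L$* if each decision of activity $k$ depends only on the earlier decisions and outcomes of activities $l$ with $|l-k|\le L$, and on random numbers drawn in advance. The policies of Theorem 4 have range $L$. No policy of this kind has a better worst-case order of error.

**Theorem 5.** *For every $L\ge1$, there is a chain with linear costs, satisfying (A1)–(A4) with $\rho=1/2$ and $\lambda=2$, in which every policy of range $L$ costs at least*
$$\Big(1+\frac1{16L+118}\Big)Z .$$
*If $\rho=1$ is allowed, the factor can be replaced by $1+1/134$. Both statements hold for either decision timing.*

**Proof.** See Appendix A.

## 7. Numerical results and analysis

With linear costs, it is convenient to measure a policy by its *saving* relative to ignoring all information before period $n$. The intervals between an activity's reworks have total length $n$. Hence a rework in period $i<n$ from state $r$ contributes
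$$(\alpha_n^k-\alpha_i^k)(i-r) \tag{6}$$
to the saving, and each consideration before period $n$ contributes $-f^k$.

Consider a chain with $K=2$, $n=4$, and linear costs given by
$$\alpha^1=(1,1,1,17),\quad \alpha^2=(1,1,71,167),\quad f^1=40,\quad f^2=104.$$
Let $(q^1_1,q^1_2,q^1_3)=(\tfrac12,\tfrac12,\tfrac34)$. As in the experiments of YMN, let $q_i^2(b)=q_i^1$ for $b<i$ and $q_i^2(i)=1$.

In period 3, the expected savings are $12(3-r_1)-40$ if only (B) considers, $72(3-r_2)-104$ if only (C) does, and $12(3-r_1)+90(3-r_2)-144$ if both do. The optimal saving is therefore $162-12r_1$ when $r_2=0$, and zero when $r_2=2$. Staggering does not change these values, since in these states the best decision of (C) is the same whatever the outcome of (B). One more step of the recursion gives Table 1.

**Table 1.** Expected savings from period 2 onward, with optimal values in bold

| Timing | Decision in period 2 | State $(0,0)$ | State $(1,0)$ |
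|---|---|---|---|
| Simultaneous | Neither considers | **162** | 150 |
| Simultaneous | Only (B) considers | 126 | 112 |
| Simultaneous | Only (C) considers | 143 | 137 |
| Simultaneous | Both consider | 161.5 | **150.5** |
| Staggered | (B) ignores | 162 | 150 |
| Staggered | (B) considers | **171** | **157** |

**Insight 1: Simultaneous decisions can reverse the threshold rule.** Activity (B) considers the information when its rework is recent and ignores it when its rework is old. This happens even with impulse influence.

**Insight 2: Reporting the outcome restores the rule.** With staggered decisions, (C) considers exactly when (B) has just reworked. Activity (B) then considers in both states, and the saving rises in both.

We can also evaluate $\kappa$. For standard costs with $\alpha_i$ proportional to $i$ and $\gamma(x)=x$, as in YMN, (A4) holds with $\lambda=4/3$. To see this, put $x=u-r$ and $y=t-u$. Then $t(t-r)$ exceeds $ux+ty$ by $xy$, and $ux+ty\ge x^2+xy+y^2\ge3xy$. Formula (5) gives $\kappa\approx1.76$ for $\rho=0.5$ and $\kappa\approx117$ for $\rho=0.9$. The base case of YMN has $\rho=0.9$, so for those data the guarantee is only of asymptotic interest.

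## 8. Summary and conclusions

Under (A1) and (A2), the two-activity threshold theorem extends to every dependency network when decisions are staggered. With simultaneous decisions it fails already for three activities, although conditional thresholds remain in the cases of Theorem 2. Staggering never raises the optimal cost, since an activity can disregard what it sees. Where outcomes can be reported freely within a period, doing so therefore simplifies the optimal rule at no loss.

Under (A3) and (A4), a long chain can be divided into groups of $L$ activities at a relative loss of $O(1/L)$. This is the best worst-case order for policies of range $L$.

Three limitations remain. We make no claim about conditional thresholds outside the cases of Theorem 2. Theorem 5 rules out a local approximation scheme for $\rho=1$, but not a centralized one. Finally, feedback enters our model only through information quality, so a downstream activity cannot force upstream rework.

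## Appendices

### Appendix A: Proofs of analytical results

Say that a function $W$ of the state has property $P(l,t)$ if $W(\mathbf r)-c_t^l(r_l)$ is non-increasing in $r_l\in\{0,\dots,t-1\}$ for all values of the other coordinates. By (A1), $P(l,i+1)$ implies $P(l,i)$. The property is preserved by taking minima, and by taking convex combinations whose weights do not depend on $r_l$.

**Lemma A1.** *Under (A1), (A2), and recursion (2), the function $W_{i,k}$ has $P(l,i+1)$ for $l<k$ and $P(l,i)$ for $l\ge k$.*

**Proof.** We use backward induction over turns. The function $R_n$ has $P(l,n)$ for every $l$. If $R_{i+1}$ has $P(l,i+1)$ for every $l$, then the claim holds for $W_{i,K+1}$. It remains to pass from $W_{i,k+1}$ to $W_{i,k}$.

Write $W_{i,k}=\Phi(X,Y,q_i^k(\mathbf r))$, where
$$\Phi(X,Y,q)=\min\{X,\ f_i^k+qY+(1-q)X\}.$$
The function $\Phi$ is non-decreasing in $X$ and $Y$, and $\Phi(X-z,Y-z,q)=\Phi(X,Y,q)-z$. It is also non-increasing in $q$. This is clear when $Y\le X$, and when $Y>X$ we have $\Phi=X$ because $f_i^k\ge0$.

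First let $l\ne k$. Put $t=i+1$ if $l<k$, and $t=i$ if $l>k$. By the induction hypothesis, $X-c_t^l(r_l)$ and $Y-c_t^l(r_l)$ are non-increasing in $r_l$. By (A2), $q_i^k$ is non-decreasing in $r_l$. The properties of $\Phi$ now give $P(l,t)$.

Now let $l=k$. Since $W_{i,k+1}$ has $P(k,i+1)$, it has $P(k,i)$, so $X-c_i^k(r_k)$ is non-increasing in $r_k$. Both $Y-c_i^k(r_k)$ and $q_i^k$ are independent of $r_k$. Hence $W_{i,k}$ has $P(k,i)$. ∎

**Proof of Theorem 1.** Let $W=W_{i,k+1}$. By Lemma A1, $W$ has $P(k,i+1)$ and hence $P(k,i)$. Thus
$$X-Y=[W(\mathbf r)-c_i^k(r_k)]-W(\mathbf r^{k\to i})$$
is non-increasing in $r_k$, and so is $G$. Let $\theta$ be the largest $r_k$ with $G>0$, or $-1$ if there is none. This proves (i).

Applying $P(k,i+1)$ to the two values $r_k$ and $i$ gives
$$X-Y\ge c_{i+1}^k(r_k)-c_{i+1}^k(i)-c_i^k(r_k), \tag{7}$$
which proves (4). A convex $\gamma$ with $\gamma(0)=0$ satisfies $\gamma(x+1)\ge\gamma(x)+\gamma(1)$. So for standard costs with $\beta^k=0$, the right side of (7) is at least $(\alpha^k_{i+1}-\alpha^k_i)\gamma^k(i-r_k)\ge0$. This completes (ii). ∎

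**Proof of Theorem 2.** (i) We first show that $W^a_{i,k+1}$ has $P(k,i)$ for all $i$ and $a$.

In case (a), assume inductively that $R_{i+1}$ has $P(k,i+1)$, and hence $P(k,i)$. Fix $a$. A turn of an activity $l\ne k$ preserves $P(k,i)$, since its probability does not depend on $r_k\in\{0,\dots,i-1\}$. The turn of $k$ preserves it too, since $Y-c_i^k(r_k)$ and $q_i^k$ are independent of $r_k$. Minimizing over $a$ shows that $R_i$ has $P(k,i)$, which closes the induction.

In case (b), we repeat the induction of Lemma A1 for each fixed $a$, and then minimize over $a$. At the turn of an activity $j$, the function $\Phi$ is replaced by $X$ or by $f_i^j+qY+(1-q)X$. Only monotonicity in $q$ needs a new argument. The induction hypothesis gives (7) for activity $j$, and its right side is non-negative because $\beta^j=0$. So $Y\le X$ at every state, and the required monotonicity holds.

In both cases it follows, as in Theorem 1, that $G$ at the turn of $k$ is non-increasing in $r_k$. Changing $a_k$ from 0 to 1 lowers $W^a_{i,1}(\mathbf r)$ by the expectation of $G$ over the outcomes of the first $k-1$ turns. The distribution of these outcomes does not depend on $r_k$, by impulse influence in case (a) and by the absence of feedback in case (b). So this expectation is non-increasing in $r_k$, which gives the threshold.

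(ii) Case (a) applies to activity 2. Therefore
$$x(r)=R_{i+1}(b,r)-c_i^2(r),\qquad y(r)=R_{i+1}(i,r)-c_i^2(r)$$
are non-increasing on $\{0,\dots,i-1\}$. Put $q=q_i^1$ and $s=q_i^2(b)$. Let $Q_{a_1a_2}(r)$ be the cost of decision $a$ in state $(b,r)$, minus $c_i^2(r)$. Since $q_i^2(i)=1$, up to terms independent of $r$ we have
$$Q_{00}=x,\quad Q_{10}=qy+(1-q)x,\quad Q_{01}=(1-s)x,\quad Q_{11}=(1-q)(1-s)x .$$
Because $s\ge q$, each of the four differences $Q_{u0}-Q_{v1}$ is a constant plus a non-negative combination of $x$ and $y$. Hence
$$\min_uQ_{u0}-\min_vQ_{v1}=\min_u\max_v\,(Q_{u0}-Q_{v1})$$
is non-increasing in $r$. Let activity 2 consider exactly where this quantity is positive. ∎

**Proof of Theorem 3.** Put $m=n-1$. Let $\varepsilon_b=1$ for $b\in S$ and $\varepsilon_b=-1$ otherwise. Take linear costs with the following data.

- Activity 1 has $f^1=3m+1$ and $q_i^1=1/2$. Its rates are $\alpha_i^1=(6m+3)i$ for $i\le m$, and $\alpha_n^1=\alpha_m^1+4$.
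- Activity 2 has $f^2=7m$. Its rates are $\alpha_i^2=1$ for $i\le m$, and $\alpha_n^2=17$. Its probabilities are $q_i^2\equiv0$ for $i<m$, and
$$q_m^2(b)=\frac{2b+1+\varepsilon_b}{8m}\quad(b<m),\qquad q_m^2(m)=1 .$$

The numerator is $2b$ or $2b+2$. So $q_m^2$ is non-decreasing, and $q_m^2(b)\le1/4$ for $b<m$.

Consider state $(b,0)$ in period $m$. By (6), rework saves $4(m-b)$ for activity 1 and $16m$ for activity 2. If only activity 1 considers, the expected saving is $2(m-b)-3m-1<0$. If only activity 2 considers, it is at most $4m-7m<0$. If both consider, it is
$$2(m-b)+16m\Big[\frac12+\frac12\,q_m^2(b)\Big]-10m-1=\varepsilon_b .$$
The unique optimal decision is thus that both consider when $b\in S$, and neither does otherwise.

In periods $i<m$, activity 2 cannot rework, so it never considers. By case (b) in the proof of Theorem 2, inequality (4) applies to activity 1. Its gain is therefore at least $\frac12(6m+3)-(3m+1)>0$ in every state. So every optimal policy lets activity 1 consider in all of these periods. Each attempt succeeds with probability $1/2$, and every state $(b,0)$ is reached with positive probability. ∎

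The next two lemmas are needed for Theorem 4. Let $Z_J$ denote the optimal cost of the block problem for $J$.

**Lemma A2.** *Assume (A2). Suppose that decisions are staggered, or that they are simultaneous and the process is a chain. Under a block policy, the expected cost of block $J$ in the full process is at most $Z_J$.*

**Proof.** By (A2), each true success probability is at least the probability $q'$ used in the block problem. Below, $X$ and $Y$ are computed from the block problem.

With staggered decisions, an activity considers only if $q'(X-Y)-f>0$, which implies $Y<X$. A larger success probability can then only lower the expected sum of the current cost and the block's cost-to-go. Turns of other blocks leave the block's state unchanged. So the block's accumulated cost plus its cost-to-go is a supermartingale, and the bound follows.

With simultaneous decisions in a chain, only the first activity $h$ of the block can have a true probability $q\ne q'$. Condition on everything before its turn, and let $a$ be the block's decision vector. The block's expected cost in this period, plus its cost-to-go from the next period, is $X-a_h[q(X-Y)-f]$. If $a_h=1$, then optimality and the tie-breaking rule give $q'(X-Y)-f>0$, so again $Y<X$. The expression is therefore at most its value at $q=q'$, which is the block's optimal cost-to-go. The same supermartingale argument applies. ∎

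Draw an arc $l\to k$ when $\rho_{kl}>0$. For a block $J$, let $d(k)$ be the least number of arcs on a path from outside $J$ to $k$. Thus $d(k)=0$ for $k\notin J$. If there is no such path, put $d(k)=\infty$. We use the conventions $\rho^0=1$ and $\rho^\infty=0$.

Fix an optimal policy for the full process. Let $Z^k$ be the expected cost of activity $k$ under it, so that $Z=\sum_kZ^k$.

**Lemma A3.** *Under (A2)–(A4),*
$$Z_J\le\sum_{k\in J}\big[1+(1-\rho)\kappa\,\rho^{d(k)-1}\big]Z^k .$$

**Proof.** *Step 1: a coupling.* Run the full process under the fixed optimal policy. Call this the reference process, with state $\mathbf r$ and complete history $H$. Alongside it, run the block problem with state $\mathbf r'$, whose coordinates outside $J$ stay at 0. Each activity of $J$ copies its reference decisions.

Let $U_i^k$ be independent uniform variables on $(0,1)$, independent of $H$. At a turn of $k\in J$ in a period $i<n$, put $q=q_i^k(\mathbf r)$ and $q'=q_i^k(\mathbf r')$. The block activity reworks if and only if the reference activity reworks and $U_i^k\le q'/q$. By induction over turns, $\mathbf r'\le\mathbf r$, and so $q'\le q$ by (A2).

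Given the past of both processes, a block activity that considers therefore reworks with probability exactly $q'$. Its decisions use only information from before the time at which they must be made. So the Bellman equations of the block problem make its accumulated cost plus its cost-to-go a submartingale. The expected cost of this block process is thus at least $Z_J$. We bound it from above.

*Step 2: missed reworks.* Condition on $H$. Call a reference rework of $k\in J$ *missed* if the block activity does not perform it. The rework of period $n$ is never missed.

Lower the coordinates from $\mathbf r$ to $\mathbf r'$ one at a time. By (A2) and the definition of $\rho_{kl}$, we get $q'\ge q\prod_{l:\,r'_l\ne r_l}(1-\rho_{kl})$. So, given $H$ and the uniform variables of all earlier turns, a reference rework of $k$ is missed with probability
$$1-q'/q\ \le\ \sum_l\rho_{kl}\,\mathbf 1\{r'_l\ne r_l\}\ \le\ \rho. \tag{8}$$

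We claim that, given $H$ alone, this probability is at most $\rho^{d(k)}$. We use induction over turns. For $l\in J$, the event $r_l'\ne r_l$ occurs only if the most recent reference rework of $l$ was missed. That is a single earlier rework, determined by $H$, so the event has probability at most $\rho^{d(l)}$. For $l\notin J$, the same bound is trivial. Since $d(l)\ge d(k)-1$ for every arc $l\to k$, taking expectations in (8) proves the claim.

Apply the claim to the first of $j$ specified reference reworks of $k$, and (8) to each later one. This gives
$$\Pr(\text{all } j \text{ are missed}\mid H)\le\rho^{d(k)-1+j}. \tag{9}$$

*Step 3: costs.* Activity $k$ pays the same times $f_i^k$ in both processes. Let its reference reworks occur at $t_1<\dots<t_m=n$. Put $t_0=0$ and $x_v=c^k_{t_v}(t_{v-1})$.

Split the indices $1,\dots,m$ into consecutive groups by cutting after each rework that is not missed. The block activity performs one merged rework per group. By (A4) and repeated halving, the merged rework of a group of size $M$ costs at most $\lambda^{\lceil\log_2M\rceil}$ times the sum of its $x_v$. If $M_v$ is the size of the group containing $v$, the total rework cost of the block activity is therefore at most
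$$\sum_vx_v\lambda^{\lceil\log_2M_v\rceil}=\sum_vx_v\Big[1+(\lambda-1)\sum_{h\ge0}\lambda^h\,\mathbf 1\{M_v>2^h\}\Big]. \tag{10}$$

If $M_v>j$, then some window of $j+1$ consecutive indices containing $v$ lies within one group. The first $j$ reworks of that window are all missed. There are at most $j+1$ such windows, so (9) gives
$$\Pr(M_v>j\mid H)\le(j+1)\rho^{d(k)-1+j}.$$
The $x_v$ are determined by $H$. By (5), the conditional expectation of (10) is thus at most $[1+(1-\rho)\kappa\rho^{d(k)-1}]\sum_vx_v$. Adding the times $f_i^k$, averaging over $H$, and summing over $k\in J$ proves the lemma. ∎

**Proof of Theorem 4.** For $\sigma=0,\dots,L-1$, let $\Pi_\sigma$ be the partition obtained by cutting after every activity $k\equiv\sigma\pmod L$. Fix $k$, and let $j=1+((k-\sigma-1)\bmod L)$. As $\sigma$ varies, $j$ takes each value in $\{1,\dots,L\}$ once. Let $d_\sigma(k)$ be the distance $d(k)$ for the block of $\Pi_\sigma$ that contains $k$.

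In a chain, $d_\sigma(k)\ge j$, so $\sum_\sigma\rho^{d_\sigma(k)-1}\le1/(1-\rho)$. In case (ii),
$$d_\sigma(k)\ge\min\{\lceil j/w\rceil,\ \lceil(L+1-j)/w\rceil\},$$
so the same sum is at most $2w/(1-\rho)$.

By Lemma A3, the average over $\sigma$ of $\sum_{J\in\Pi_\sigma}Z_J$ is at most $(1+\kappa/L)Z$ in case (i), and at most $(1+2w\kappa/L)Z$ in case (ii). The algorithm selects the smallest of these sums. By Lemma A2, that sum bounds the true cost of the resulting policy.

The $L$ partitions contain $K-1+L\le2K$ blocks in total. Each block problem has at most $nL$ turns, with at most $n^L$ states per turn. Recursion (3) repeats this work for at most $2^L$ decision vectors. This gives the operation counts. Finally, block problems inherit (A1) and (A2), so Theorem 1 gives the threshold form under staggered decisions. ∎

**Proof of Theorem 5.** Take $K=L+2$, $n=3$, and linear costs. Let $\alpha^k=(1,1,2)$ for $k<K$ and $\alpha^K=(8,14,16)$. Let $f^1=3$, and $f^k=2$ for $k\ge2$.

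In period 1, let $q_1^K=1/2$ and $q_1^k=0$ for $k<K$. In period 2, let $q_2^1=1$. For $k\ge2$, let $q_2^k=1$ if $r_{k-1}=2$, in which case we call $k$ *helped*, and let $q_2^k=1/2$ otherwise. Then $\rho=1/2$. Also (A4) holds with $\lambda=2$, because $\alpha_3^k\le2\alpha_1^k$.

By (6), considering in period 1 has expected saving 2 for activity $K$ and a negative saving for the others. In period 2, the expected savings from considering are as follows.

| Activity | Helped | Not helped |
|---|---|---|
| 1 | not applicable | $-1$ |
| $2,\dots,K-1$ | $0$ | $-1$ |
| $K$, with $r_K=0$ | $2$ | $0$ |
| $K$, with $r_K=1$ | $0$ | $-1$ |

Suppose that $K$ considers in period 1, and that all activities consider in period 2 exactly when $r_K=0$. This policy is feasible under either timing and saves $2+\frac12\cdot1=5/2$.

Now take a policy of range $L$, and condition on its random numbers. The period-1 decision of activity $K$ is then deterministic. So is the period-2 decision of activity 1, because it cannot depend on the period-1 outcome of $K$.

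If activity 1 considers in period 2, the expected saving in that period is at most $-1+2\Pr(r_K=0)$. If it does not, let $N$ be the expected number of unhelped considerations by activities $2,\dots,K-1$ in period 2. Activity $K$ can be helped only if one of these succeeds, which has probability at most $N/2$. The expected saving in period 2 is then at most $-N+2(N/2)=0$.

Consequently, the total expected saving is at most 2 if $K$ considers in period 1, and at most 1 if it does not. The policy therefore costs at least $Z+1/2$. Ignoring everything before period 3 costs $9+8L+50$, so $Z\le8L+59$. This proves the first bound.

For the second bound, change the unhelped period-2 probability of every $k\ge2$ to 0, and multiply all times of activities 1 and $K$ by $K$. No rework can now occur in period 2 unless activity 1 considers. The same comparison gives a saving of $5K/2$ for the centralized policy and at most $2K$ for any policy of range $L$. Since $Z\le59K+8L\le67K$, the relative loss is at least $1/134$. ∎

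### Appendix B: Algorithm for the decision policy of Theorem 4

**Step 0.** Choose $L$. For $\sigma=0,\dots,L-1$, form the partition $\Pi_\sigma$ by cutting after every activity $k\equiv\sigma\pmod L$.

**Step 1.** For every block $J$ of every partition, set the outside coordinates to 0. Solve recursion (2) or (3) backward from period $n$, and record the optimal cost $Z_J$.

**Step 2.** With staggered decisions, store for each turn and each value of the block's other coordinates the largest $r_k$ with $G>0$, or $-1$ if there is none. With simultaneous decisions, store for each period and block state an optimal vector with the fewest ones.

**Step 3.** Select a $\sigma$ that minimizes $\sum_{J\in\Pi_\sigma}Z_J$, and let each block of $\Pi_\sigma$ follow its stored policy.
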